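# Forest Representation Learning as a Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a cascaded deep forest learns a hidden oblique feature, and we determine its sample exponent at every depth. The cascade uses only axis-aligned trees, split variables chosen without the labels, and leaf averages. For a single-index target on $\{\pm1\}^d$ whose lowest nonconstant Fourier degree is $L\ge2$, the exponent at depth $T\ge3$ is exactly $L-1+1/\sum_{k=0}^{T-3}(L-1)^k$. Each added layer thus saves a polynomial factor, and the exponent tends to $L-1$, the value known for online stochastic gradient descent on Gaussian inputs. On the same targets every random forest needs $\exp(d^{\Omega(1)})$ examples. The proof shows that prediction concatenation runs a tensor power iteration, started by the sampling error of the first layer. The margin ratio is blind to this progress and becomes nearly optimal only at the last layer.

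## 1 Introduction

For neural networks, representation learning has a precise meaning in the single-index model, where the label depends on one unknown projection $w\cdot x$. Gradient training finds $w$, at a cost governed by the lowest degree at which the target has signal [1, 2].

Zhou and Feng [3] proposed that gradients are not essential to this ability. Their deep forest trains forests in sequence, and each forest receives the raw input together with the previous prediction. Lv, Yang and Zhou [4] analyzed the cascade through its margin distribution. Their experiments show features improving with depth and accuracy falling when prediction concatenation ("preconc") is removed. Their theory leaves preconc aside, and it does not show that training ever reaches a good representation.

This leaves two basic questions. Can the cascade discover a feature that forests cannot? If so, how much data does one more layer save? We answer both for a simple cascade in the single-index model.

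### 1.1 Our results

Section 2 defines a cascade $f_t(x)=g_t([x,f_{t-1}(x)])$. Each tree of the block $g_t$ splits at quantiles of the augmented feature and then on one raw coordinate. The target is $\mathbb E[y\mid x]=u(w\cdot x)$, with $u$ and $w$ unknown and lowest nonconstant Fourier degree $L\ge2$.

**Sample exponent.** Section 3 shows that the threshold for depth $T\ge 3$ is $d^{a_T}$ examples, where
$$a_T=L-1+\frac1{n_T},\qquad n_T=\sum_{k=0}^{T-3}(L-1)^k. \tag{1}$$
Below this exponent the output is asymptotically constant. Above it, a suitable batch size gives any prescribed accuracy, with $O(d)$ leaves in total. For $T\le2$ we put $n_T=0$ and $a_T=\infty$.

| Depth $T$ | 1, 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|
| $a_T$ for $L=2$ | $\infty$ | $2$ | $3/2$ | $4/3$ | $1$ |
| $a_T$ for $L=3$ | $\infty$ | $3$ | $7/3$ | $15/7$ | $2$ |

**Mechanism.** The scalar augmented feature carries information on two scales. Its leading digits identify a cell of the previous layer. Its trailing digits give a linear projection of $x$ fitted inside that cell. Quantile splits read both scales. A projection with overlap $\mu$ with $w$ is then replaced by one with overlap about $\sqrt{m/d}\,\mu^{L-1}$, where $m$ is the batch size.

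**Margin distribution.** Section 4 follows the ratio $\lambda$ of margin standard deviation to margin mean, which was studied in [4]. On balanced targets it diverges at every layer before the last, and it is nearly optimal at the last.

**Shallow ensembles.** Section 5 shows that averages of trees on the raw features need exponentially many examples, however they are trained. For a fixed link, boosted ensembles of any fixed polynomial size have error bounded away from zero.

### 1.2 Additional related work

Arnould, Boyer and Scornet [5] bound the risk of two stacked centered trees on chessboard data. Lyu, He and Zhou [6] show that a second layer improves the rate in the number $M$ of trees from $1/M$ to $1/M^2$. Lyu, Wu, Zheng and Ye [7] prove exponential gains in expressiveness by constructing cascades for parities. To our knowledge, no earlier result proves that a trained cascade of forests recovers a direction with no linear signal, or gives its sample exponent at each depth. Lower bounds for trees and forests without a cascade appear in [8, 9].

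Refitting on the level sets of an earlier predictor goes back to boosting by branching programs [10], which Kalai [11] used to learn monotone links. The same idea underlies multicalibration boosting [12] and its feature-augmented forms [13, 14]. Those analyses charge each round to a decrease in loss. Here the loss changes by only $o(1)$ before the last layer, so progress has to be measured differently.

For Gaussian inputs, online SGD needs $d^{L-1}$ examples up to logarithms [1], and one large gradient step needs about $d^L$ [2]. Smoothing attains about $d^{L/2}$ [15], so we do not claim optimality among all algorithms. The overlap recursion is the familiar one from tensor power iteration [16]. What is new is that a forest cascade performs it. Progress that the loss does not reveal was studied for networks in [17].

## 2 Cascaded Deep Forest

Let $x$ be uniform on $\{\pm1\}^d$, let $y\in\{\pm1\}$, and put $\eta(x)=\mathbb E[y\mid x]$. Write $\hat\eta(S)=\mathbb E[\eta\prod_{j\in S}x_j]$ and $W_\ell=\sum_{|S|=\ell}\hat\eta(S)^2$. We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a function, and $\circ$ for the entrywise product.

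**Assumption.** We have $\eta(x)=u(z)$ with $z=w\cdot x$, $\|w\|=1$ and $u:\mathbb R\to[-1,1]$. Both $u$ and $w$ may depend on $d$. For constants $\gamma,c_0>0$, $L\ge2$ and $U_1,U_2,\dots$,
$$\|w\|_\infty\le d^{-\gamma},\qquad \|u^{(k)}\|_\infty\le U_k\ \ (k\ge1),\qquad W_1=\dots=W_{L-1}=0,\qquad W_L\ge c_0 .$$

Let $G$ be standard normal, with distribution function $\Phi$ and monic Hermite polynomials $\mathrm{He}_\ell$. Any fixed even link with bounded derivatives and $\mathbb E u''(G)\ne0$ has $L=2$, for every $w$ as above and large $d$.

Every $L$ occurs. Let the nonzero entries of $w$ have equal magnitude, and take $u(z)=\epsilon\, p(z)e^{-z^2}$ with $\deg p\le L$. Choose $p$ so that $\mathbb E[p(z)e^{-z^2}\mathrm{He}_\ell(z)]=\mathbf 1\{\ell=L\}$ for $0\le\ell\le L$. This linear system converges to an invertible Gaussian one, so $p$ has bounded coefficients and a small constant $\epsilon$ gives $|u|\le1$. By symmetry, the part of $\eta$ of degree below $L$ is a polynomial in $z$ of degree below $L$, so it vanishes. The equation for $\ell=L$ bounds $W_L$ from below.

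**Algorithm 1 (cascade with quantile splits).** The inputs are a depth $T$, a power of two $q\ge2$, and a batch size $m$. Set $f_0=0$. For $t=1,\dots,T$:

1. Draw $m$ fresh inputs. Let $\beta_k$ be the empirical $k/q^{t-1}$ quantile of $f_{t-1}$, with $\beta_0=-\infty$ and $\beta_{q^{t-1}}=\infty$. The *cells of layer $t$* are the $q^{t-1}$ sets $\{\beta_{k-1}<f_{t-1}(x)\le\beta_k\}$.
2. Draw $m$ fresh labeled examples. For each $j\in[d]$, tree $j$ splits every cell on $x_j$. It predicts the mean label in each leaf, or $0$ in an empty leaf.
3. Let $f_t(x)=g_t([x,f_{t-1}(x)])$ be the average of the $d$ trees.

The algorithm uses $2Tm$ examples and at most $4q^{T-1}d$ leaves. Each block equals the infinite forest whose trees choose $j$ uniformly at random.

In a cell $C$, let $\bar y_C$ and $\bar x_C$ be the empirical means, and let $\chi_C\in\mathbb R^d$ be the empirical covariance of $y$ and $x$. Two leaf means give the least squares fit on a binary variable. Hence, when no leaf of $C$ is empty,
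$$f_t(x)=\bar y_C+\frac1d\,b_C\cdot(x-\bar x_C)\quad(x\in C),\qquad b_{C,j}=\frac{\chi_{C,j}}{1-\bar x_{C,j}^2}. \tag{2}$$
The slope $b_{C,j}\in[-1,1]$ is half the difference of the two leaf means.

**Note.** Algorithm 1 simplifies the practical deep forest. It passes on the last prediction, as in [3], and does not reweight examples. Fresh batches replace cross-validation, and no split is greedy. Splitting first on the augmented feature is observed for CART in [5] and is built into the model of [6]. Tree depth grows linearly with $t$, as it does in the experiments of [4].

## 3 Generalization Analysis

Throughout, $d\to\infty$, the parameters $T$ and $q$ are fixed, and $m=d^{a+o(1)}$ for a fixed $a>1$. We use the following conventions.

- The letter $c$ denotes a positive constant that may change between occurrences.
- $X\prec Y$, or $X=O_\prec(Y)$, means $|X|\le d^{o(1)}Y$. Likewise, $X\succ Y$ means $|X|\ge d^{-o(1)}Y$.
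- A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.
- Error terms are deterministic sequences, and those in a conclusion depend only on those in the hypotheses. Each lemma can therefore be applied conditionally on earlier layers.

By Hoeffding's inequality, $|v\cdot x|\le\|v\|\log d$ w.o.p. for any fixed $v$.

The overlaps will be measured against the nondecreasing sequence
$$\mu_0=0,\qquad \mu_{t+1}=\max\{d^{-1/2},\ \sqrt{m/d}\,\mu_t^{L-1}\}.$$
Since $n_2=0$ and $n_{t+1}=1+(L-1)n_t$ for $t\ge2$, induction gives
$$\mu_t=d^{-1/2}\max\{1,\ m/d^{L-1}\}^{n_{t+1}/2}\qquad(t\ge1). \tag{3}$$

**Definition.** Suppose $\mu_t\le d^{-c}$. Unit vectors $v_1,\dots,v_t$ form a *regular frame* if:

- **(F1)** For all $k<i$, we have $|v_k\cdot v_i|\prec\mu_i$. For all $i$, we have $|w\cdot v_i|\prec\mu_i$ and $\|v_i\|_\infty\prec\mu_i$.
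- **(F2)** For all $\theta\in\mathbb R^t$ with $\|\theta\|\le\sqrt m$, we have $\operatorname{dist}(\sum_i\theta_iv_i,\pi\mathbb Z^d)\ge\frac12\min\{\|\theta\|,d^c\}$.

A set $C$ is a *regular cell of order $t$* if it contains a set $P=\{x:v_i\cdot x\in I_i\text{ for }i\le t\}$, with a regular frame and intervals $I_i$, such that:

- $\Pr[C]=q^{-t}+O_\prec(m^{-1/2})$ and $\Pr[C\setminus P]\prec m^{-1/2}$;
- $\Phi$ maps the endpoints of $I_i$ to $(k_i-1)/q+o(1)$ and $k_i/q+o(1)$, for some $k_i\in[q]$.

We call $k_t$ the *index* of $C$. The whole cube is a regular cell of order $0$.

Put $V=(v_i\cdot x)_{i\le t}$. By (F1) and Lindeberg's theorem, $(z,V)$ tends to a standard normal vector. Consequently, for a regular cell,
$$\text{the law of $z$ given $C$ tends to }N(0,1),\qquad \mathbb E[\eta\mid C]=\mathbb E y+o(1). \tag{4}$$
Also $(\mathbb Ey)^2\le1-c_0$, by Parseval's identity.

Condition (F2) excludes arithmetic structure, in the manner of [18]. Esseen's inequality [19] states that $\Pr[|X-\beta|\le\epsilon]=O\big(\epsilon\int_{|\theta|\le1/\epsilon}|\mathbb Ee^{\mathrm i\theta X}|\,d\theta\big)$. Since $|\cos s|\le\exp(-\operatorname{dist}(s,\pi\mathbb Z)^2/2)$, it gives
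$$\sup_\beta\Pr[|v_i\cdot x-\beta|\le\epsilon]=O(\epsilon)\qquad(\epsilon\ge m^{-1/2}). \tag{5}$$

The signal in a cell can be as small as $d^{-(L-1)/2}$, which the central limit theorem cannot resolve. We compute it with the elementary symmetric polynomials $e_\ell$. For $\alpha\in\mathbb R^d$, let $p_k=\sum_j\alpha_j^k$ and $\|\alpha\|_*=|p_1|+\|\alpha\|$. Part (a) below is a weak form of an inequality of Gopalan and Yehudayoff [20].

**Lemma 1.** Let $\|\alpha\|_*,\|\alpha'\|_*\le M$.

(a) For every $\ell$, $|e_\ell(\alpha)|\le e^{3/2}M^\ell$.

(b) For fixed $\ell\ge1$, $|e_\ell(\alpha)-e_\ell(\alpha')|=O(M^{\ell-1}\|\alpha-\alpha'\|_*)$.

(c) For fixed $\ell\ge1$,
$$\ell!\,e_\ell(\alpha)=p_2^{\ell/2}\mathrm{He}_\ell(p_1/\sqrt{p_2})+O(M^{\ell-1}\|\alpha\|_\infty)=p_1^\ell+O(M^{\ell-1}\|\alpha\|).$$

**Proof.** For complex $\zeta$, we have $|\prod_j(1+\zeta\alpha_j)|\le\exp(|\zeta||p_1|+|\zeta|^2p_2/2)$. Cauchy's estimate on $|\zeta|=1/M$ gives (a).

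For the other parts, use the formal identity $\sum_\ell e_\ell\zeta^\ell=\exp(\sum_k(-1)^{k-1}p_k\zeta^k/k)$. We have $|p_k|\le M^k$ and $|p_k(\alpha)-p_k(\alpha')|\le kM^{k-1}\|\alpha-\alpha'\|_*$, which gives (b). For (c), first discard the $p_k$ with $k\ge3$, which are at most $M^{k-1}\|\alpha\|_\infty$ in size. This leaves the generating function of the Hermite polynomials. Then discard $p_2\le M\|\alpha\|$. ∎

The next lemma identifies conditioning on a cell with one step of power iteration. For $k\in[q]$, let $Q_k=\Phi^{-1}\big((\frac{k-1}q,\frac kq)\big)$ and $h_k=\mathbb E[\mathrm{He}_{L-1}(G)\mid G\in Q_k]$. At most $L-1$ of the $h_k$ vanish, because $\mathrm{He}_{L-1}$ has $L-1$ roots.

**Lemma 2.** Let $C$ be a regular cell of order $t$. Then
$$\operatorname{Cov}(y,x\mid C)=\kappa w+r,\qquad \kappa\prec\mu_t^{L-1},\qquad \|r\|\prec d^{-c}\mu_t^{L-1}+m^{-1/2}.$$
If $t\ge1$ and $a>L-1$, then for a number $u_L$ with $|u_L|\ge c$,
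$$\kappa=u_L\,(h_{k_t}+o(1))\,e_{L-1}(w\circ v_t)+O(d^{-c}\mu_t^{L-1}). \tag{6}$$

**Proof.** For $t=0$ the covariance is zero. Let $t\ge1$, $\mu=\mu_t$ and $\eta_0=\eta-\mathbb Ey$.

*Expanding the link.* Multiply $u$ by a smooth cutoff that equals $1$ on $[-\log d,\log d]$ and vanishes outside twice that interval. For each $k$, the Fourier transform of the product is $O_k((1+|\tau|)^{-k}\log d)$. Take $\Lambda=d^{o(1)}\ge\log d$, with the exponent tending to zero slowly enough that the tail beyond $\Lambda$ is negligible. Up to a negligible $L^2$ error,
$$\eta_0(x)=\int e^{\mathrm i\tau z}\,\nu(d\tau).$$
Here $\nu$ is a conjugate-symmetric measure on $[-\Lambda,\Lambda]$ with total variation $O(\log d)$.

Put $\sigma_j=\tan(\tau w_j)$ and $d\bar\nu=\prod_j\cos(\tau w_j)\,d\nu$. Up to negligible errors,
$$\hat\eta_0(S)=\int\prod_{j\in S}(\mathrm i\sigma_j)\,d\bar\nu. \tag{7}$$
These integrals are therefore negligible for $|S|<L$. Define the real number $u_L=\int(\mathrm i\tau)^Ld\bar\nu\prec1$. For $|S|=L$, the integral in (7) is $(u_L+O(d^{-\gamma}))\prod_{j\in S}w_j$. Thus $W_L\ge c_0$ forces $|u_L|\ge c$.

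*Smoothing the cell.* Let $B=\prod_i(I_i\cap[-\log d,\log d])$. Fix a real even Schwartz function $\mathcal K$ on $\mathbb R^t$ whose Fourier transform is $1$ on the ball of radius $1/2$ and $0$ outside the unit ball. Let $\varphi=\mathbf 1_B*m^{t/2}\mathcal K(\sqrt m\,\cdot)$. Then
$$|\varphi-\mathbf 1_B|=O\big((1+\sqrt m\operatorname{dist}(\cdot,\partial B))^{-2}\big).$$
Summing (5) over dyadic distances to the endpoints gives $\mathbb E|\varphi(V)-\mathbf 1_C|\prec m^{-1/2}$. Unit projections of $x$ are at most $\log d$ w.o.p. So replacing $\mathbf 1_C$ by $\varphi(V)$ changes $\mathbb E[\eta_0\mathbf 1_C]$ and $\mathbb E[\eta_0x\mathbf 1_C]$ by $O_\prec(m^{-1/2})$, the latter in Euclidean norm.

By Fourier inversion,
$$\varphi(V)=\int_{\|\theta\|\le\sqrt m}\psi(\theta)e^{\mathrm is\cdot x}\,d\theta,\qquad s=\sum_i\theta_iv_i .$$
Here $\psi\prec1$. For $\|\theta\|\le\sqrt m/2$, $\psi$ equals $\psi_B(\theta)=(2\pi)^{-t}\int_Be^{-\mathrm i\theta\cdot v}dv$.

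*High frequencies.* If $\|\theta\|\ge4\Lambda$, then (F2) gives $\operatorname{dist}(s+\tau w,\pi\mathbb Z^d)\ge\Lambda\ge\log d$. Hence $\prod_{k\ne j}\cos(s_k+\tau w_k)$ is negligible for each $j$. These frequencies contribute negligibly to both expectations.

*Low frequencies.* Let $\|\theta\|\le4\Lambda$. By (F1),
$$\|s\|\prec1,\qquad\|s\|_\infty\prec\mu,\qquad \|w\circ s\|_*\prec\mu,\qquad\prod_k\cos s_k=e^{-\|\theta\|^2/2}+O(d^{-c}).$$
Put $\alpha_k=\sigma_k\tan s_k$, and let $\alpha^{(j)}$ be $\alpha$ with entry $j$ set to zero. Both vectors differ from $\tau\,w\circ s$, in $\ell_1$ norm, by
$$O_\prec\Big(\|w\|_\infty\|s\|_\infty+\sum_k|w_ks_k|(w_k^2+s_k^2)\Big)=O_\prec(d^{-\gamma}\mu+\mu^2). \tag{8}$$
In particular, $\|\alpha\|_*,\|\alpha^{(j)}\|_*\prec\mu$. Independence of the coordinates and the addition formulas give, up to negligible errors,
$$\mathbb E[\eta_0e^{\mathrm is\cdot x}]=\prod_k\cos s_k\int\sum_\ell(-1)^\ell e_\ell(\alpha)\,d\bar\nu,$$
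$$\mathbb E[\eta_0x_je^{\mathrm is\cdot x}]=\mathrm i\prod_k\cos s_k\int(\sigma_j+\tan s_j)\sum_\ell(-1)^\ell e_\ell(\alpha^{(j)})\,d\bar\nu .$$

By (7), all terms with fewer than $L$ factors $\sigma_k$ are negligible. By Lemma 1(a), the sums over $\ell\ge L$ are $O_\prec(\mu^L)$. So the first expectation is $O_\prec(\mu^L)$.

In the second expectation only $\sigma_je_{L-1}(\alpha^{(j)})$ remains, apart from an error $O_\prec((|w_j|+|s_j|)\mu^L)$. Now (8) and Lemma 1(b) give, in Euclidean norm,
$$\mathbb E[\eta_0x\,e^{\mathrm is\cdot x}]=u_L\,\mathrm i^{L-1}e_{L-1}(w\circ s)\,e^{-\|\theta\|^2/2}\,w+O(d^{-c}\mu^{L-1}).$$

*Integrating.* We have $\operatorname{Cov}(y,x\mid C)=\mathbb E[\eta_0x\mid C]-\mathbb E[\eta_0\mid C]\,\mathbb E[x\mid C]$. Bessel's inequality gives $\|\mathbb E[x\mid C]\|=O(1)$. The low frequencies have volume $O_\prec(1)$, so the first claim holds with
$$\kappa=\frac{u_L}{\Pr[C]}\int_{\mathbb R^t}\psi_B(\theta)\,\mathrm i^{L-1}e_{L-1}(w\circ s)\,e^{-\|\theta\|^2/2}\,d\theta .$$
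The Gaussian factor makes the extension to $\mathbb R^t$ negligible. The symmetry $\theta\mapsto-\theta$ shows that $\kappa$ is real.

If $a>L-1$, then $\mu_{t-1}\le d^{-c}\mu_t$ by (3). By Lemma 1(b), we may then replace $e_{L-1}(w\circ s)$ by $\theta_t^{L-1}e_{L-1}(w\circ v_t)$, at a cost $O(d^{-c}\mu^{L-1})$. For a standard normal vector $Z\in\mathbb R^t$,
$$(\mathrm i\theta_t)^{L-1}e^{-\|\theta\|^2/2}=\mathbb E[\mathrm{He}_{L-1}(Z_t)e^{\mathrm i\theta\cdot Z}].$$
Its integral against $\psi_B$ is $\mathbb E[\mathrm{He}_{L-1}(Z_t)\mathbf 1_B(Z)]=q^{-t}h_{k_t}+o(1)$. This proves (6). ∎

Iterating Lemma 2 through the layers gives the main theorem.

**Theorem 1.** Under the Assumption, run Algorithm 1 with fixed $T,q$ and $m=d^{a+o(1)}$, where $a>1$. Let $a_T$ and $n_T$ be as in (1).

(i) If $a<a_T$, then $\|f_T-\mathbb Ey\|_2\to0$ in probability. In particular, $\|f_T-\eta\|_2^2\ge c_0-o(1)$ with probability $1-o(1)$.

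(ii) If $T\ge3$ and $a_T<a<\min\{a_{T-1},\,a_T+1/n_T\}$, then with probability $1-o(1)$,
$$\|f_T-\eta\|_2^2\le\varepsilon_q:=\frac{K(LT+U_1^2)}{q},$$
where $K$ is an absolute constant.

The interval in (ii) is never empty. Remark 1 treats larger samples.

**Proof.** We first show that regular cells produce regular cells. In Lemmas 3 and 4, $C$ is a regular cell of order $t$, and $b=b_C$ is computed from a fresh batch. The first of them extracts the randomness needed for (F2) from the sampling error.

**Lemma 3.** Fix $s\in\mathbb R^d$ and $0<|\omega|\le m/\log d$. Then w.o.p., uniformly in $s$ and $\omega$,
$$\operatorname{dist}(\omega b+s,\pi\mathbb Z^d)\ge\frac{\sqrt d}{\log^3d}\min\Big\{1,\frac{|\omega|}{\sqrt m}\Big\}.$$

*Proof.* Let $J$ consist of the $\lfloor d/\log^4d\rfloor$ coordinates with the smallest values of $w_j^2+\sum_iv_{ij}^2$. These values sum to at most $(t+1)/\log^4d$. Call $x_J$ *typical* if it contributes at most $1/\log d$ in absolute value to $z$ and to each $v_i\cdot x$. By Hoeffding's inequality, $x_J$ is typical w.o.p.

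Given a typical $x_J$, the vector $(z,V)$ still tends to a standard normal vector. Hence there is a constant $p>0$ such that $\Pr[x\in C,\ y=\pm1\mid x_J]\ge p$, for both signs and all typical $x_J$.

Independently mark each example that has $x\in C$, $y=1$ and typical $x_J$, with probability $p/\Pr[x\in C,y=1\mid x_J]$. Condition on which examples are marked and on all unmarked examples. The vectors $x_J$ of the marked examples are then independent and uniform on the typical set. At a negligible cost in total variation, we take them uniform on $\{\pm1\}^J$.

Let $N$ be the number of marked examples. For $j\in J$, let $D_\pm$ count the unmarked examples in $C$ with $x_j=\pm1$, and let $A_\pm$ count those among them with $y=-1$. All these counts are $\Theta(m)$ w.o.p. If $X_j$ marked examples have $x_j=1$, then
$$b_j=\frac{A_-}{D_-+N-X_j}-\frac{A_+}{D_++X_j}.$$
The $X_j$ are independent $\mathrm{Bin}(N,1/2)$ variables, and $b_j$ increases with $X_j$ in steps of size $\Theta(1/m)$.

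Put $\epsilon=c_1\min\{1,|\omega|/\sqrt m\}$. With probability at least $3/4$, we have $|X_j-N/2|\le\sqrt N$. Over this range, $\omega b_j+s_j$ crosses an interval of length $O(|\omega|/\sqrt m)$ in steps of size $\Theta(|\omega|/m)$. The number of values of $X_j$ that bring it within $\epsilon$ of $\pi\mathbb Z$ is therefore at most
$$O(1+|\omega|/\sqrt m)\cdot O(1+\epsilon m/|\omega|)=O(\sqrt m/\log d+c_1\sqrt m).$$
Each value has probability at most $N^{-1/2}$. For a small constant $c_1$, coordinate $j$ is thus at distance at least $\epsilon$ from $\pi\mathbb Z$ with probability at least $1/2$. By independence, at least $|J|/4$ coordinates have this property w.o.p. ∎

**Lemma 4.** The following statements hold w.o.p.

(a) No leaf of $C$ is empty, $\|\bar x_C\|=O(1)$, and $b=\kappa w+\xi+r'$, where
$$\|\xi\|_\infty,\ |w\cdot\xi|,\ |v_i\cdot\xi|\prec m^{-1/2},\qquad \|r'\|\prec d^{-c}\mu_t^{L-1}+m^{-1/2}.$$

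(b) $\sqrt{d/m}\,/\log^3d\le\|b\|\prec\sqrt{d/m}\,(1+\mu_{t+1})$.

(c) If $\mu_{t+1}\le d^{-c}$, then appending $v_{t+1}=b/\|b\|$ gives a regular frame.

*Proof.* (a) The cell has probability bounded below. So it receives $\Theta(m)$ examples w.o.p., and unit projections $v\cdot x$ remain uniformly sub-Gaussian given $C$. For each fixed unit $v$, the empirical means of $y$, $v\cdot x$ and $y\,v\cdot x$ in $C$ therefore have errors $O(m^{-1/2}\log d)$ w.o.p.

This gives the bounds on $\xi:=\chi_C-\operatorname{Cov}(y,x\mid C)$. It also gives $\|\bar x_C\|\le O(1)+O_\prec(\sqrt{d/m})=O(1)$.

Flipping $x_j$ changes $\mathbf 1_P$ only when some $v_i\cdot x$ is within $2\|v_i\|_\infty$ of an endpoint of $I_i$. By (5), $\|\bar x_C\|_\infty\prec\mu_t+m^{-1/2}$. Thus no leaf is empty, and
$$\|b-\chi_C\|\le2\|\chi_C\|_\infty\|\bar x_C\|_\infty\|\bar x_C\|\prec d^{-c}(\mu_t^{L-1}+m^{-1/2}). \tag{9}$$
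Together with Lemma 2, this proves (a).

(b) The upper bound follows from (a). The lower bound is Lemma 3 with $s=0$ and $\omega=\sqrt m$.

(c) By (a) and (b), the new quantities in (F1) are $O_\prec(\sqrt{m/d}\,(\mu_t^{L-1}+m^{-1/2}))=O_\prec(\mu_{t+1})$. For (F2), take a sufficiently small constant $c'>0$ and consider three cases.

- If $\|\theta\|\le d^{c'}$, all entries of $\sum_i\theta_iv_i$ are $o(1)$. Its distance to $\pi\mathbb Z^d$ is then its norm, which is at least $\|\theta\|/2$ by (F1).
- If $\|\theta\|>d^{c'}$ and $|\theta_{t+1}|\le d^{c'/2}$, the old frame and the triangle inequality give a distance of at least $d^{c'}/4-d^{c'/2}$.
- If $|\theta_{t+1}|>d^{c'/2}$, put $\omega=\theta_{t+1}/\|b\|$. By (b), $d^{c'/2-o(1)}\sqrt{m/d}\le|\omega|\le m\log^3d/\sqrt d$. Lemma 3 holds simultaneously on a grid of mesh $1/d$ for $(\theta_1,\dots,\theta_t,\omega)$, because the grid has polynomial size. Rounding to the grid changes the distance by $o(1)$, since $\|b\|\le\sqrt d$. The distance is thus at least $d^{c'/2-o(1)}$.

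So (F2) holds with exponent $c'/3$. ∎

The next layer sees only the number $f_{t+1}(x)$ and is never given the vectors $b_C$. The following lemma shows that this number suffices.

**Lemma 5.** Suppose that all cells of layer $t+1$ are regular of order $t$, and that $\mu_{t+1}\le d^{1/2-c}$. There is $\delta=d^{-c}m^{-1/2}$ such that the following hold with probability $1-o(1)$.

(a) Outside a set of negligible measure, $|f_{t+1}-\bar y_C|\le\delta$ on each cell $C$. The numbers $\bar y_C$ are at distance at least $\delta\log d$ from each other and from zero.

(b) If $\mu_{t+1}\le d^{-c}$, all cells of layer $t+2$ are regular of order $t+1$. They consist of $q$ *children* for each $C$. The children have the frame of $C$ extended by $b_C/\|b_C\|$, and indices $1,\dots,q$.

*Proof.* (a) By (2) and Lemma 4, outside a negligible set,
$$|f_{t+1}-\bar y_C|\prec\|b_C\|/d\prec(1+\mu_{t+1})/\sqrt{md}.$$
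This gives the first claim. Given the numbers of examples in the cells, the $\bar y_C$ are independent rescaled binomials. By (4), their success probabilities stay away from $0$ and $1$. Their values have spacing $\Theta(1/m)$ and probabilities $O(m^{-1/2})$. So any given interval of length $2\delta\log d$ has probability $o(1)$. A union bound over the boundedly many cells and pairs of cells proves (a).

(b) Order the cells $C_1,\dots,C_{q^t}$ by $\bar y_C$, and let $H$ be the distribution function of $f_{t+1}(x)$. The Dvoretzky–Kiefer–Wolfowitz inequality [21] bounds the uniform error of the empirical distribution function by $\epsilon$, except with probability $2e^{-2m\epsilon^2}$. So w.o.p. the thresholds of layer $t+2$ satisfy
$$H(\beta_k-)-\frac{\log d}{\sqrt m}\le\frac k{q^{t+1}}\le H(\beta_k)+\frac{\log d}{\sqrt m}. \tag{10}$$
By Lemma 4(c) and (5), the jumps of $H$ are $O(m^{-1/2})$. Hence $H(\beta_k)=kq^{-t-1}+O_\prec(m^{-1/2})$, and the new cells have the required probabilities.

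By (a), the union $C_1\cup\dots\cup C_l$ is a sublevel set of $f_{t+1}$ up to negligible measure. Its probability is $lq^{-t}+O_\prec(m^{-1/2})$. It therefore differs from $\{f_{t+1}\le\beta_{lq}\}$ by measure $O_\prec(m^{-1/2})$. Thus the new cells numbered $(l-1)q+1,\dots,lq$ partition $C_l$ up to that error. These are its children.

Let $P_l\subseteq C_l$ be the set in the definition of a regular cell. On $P_l$, the function $f_{t+1}$ is an increasing affine function of $v_{t+1}\cdot x$. Each child therefore contains a set $P_l\cap\{v_{t+1}\cdot x\in I_{t+1}\}$, with a remainder of measure $O_\prec(m^{-1/2})$. Finally,
$$\Pr[x\in P_l,\ f_{t+1}\le\beta_{(l-1)q+k}]=kq^{-t-1}+o(1)\qquad(0\le k\le q).$$
The central limit theorem for the extended frame now gives the required endpoints. ∎

**Part (i).** If $a<a_T$, then $\mu_{T-1}\le d^{-c}$ by (3). By Lemma 5 and induction, all cells of layer $T$ are regular with probability $1-o(1)$. By (4), each has $\bar y_C=\mathbb Ey+o(1)$. The linear term in (2) has $L^2$ norm at most $(1+\|\bar x_C\|)/\sqrt d=o(1)$. This proves (i).

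**Part (ii).** By (3), the hypothesis on $a$ gives
$$\mu_{T-2}\le d^{-c},\qquad d^c\le\mu_{T-1}\le d^{1/2-c},\qquad \mu_t^{L-1}=\sqrt{d/m}\,\mu_{t+1}\ge d^cm^{-1/2}\quad(t\ge1). \tag{11}$$
With probability $1-o(1)$, all cells up to layer $T-1$ are regular, and Lemma 5(a) applies to $f_1,\dots,f_{T-1}$.

Call the cell of layer 1 *active*. Call a child of an active cell active if its index $k$ has $h_k\ne0$. The inactive cells of layer $T-1$ have total probability at most $(T-2)(L-1)/q+o(1)$. We claim that, with probability $1-o(1)$, the direction $v_t$ computed in each active cell of layer $t\le T-2$ satisfies
$$e_{L-1}(w\circ v_t)\succ\mu_t^{L-1}. \tag{12}$$

*The first layer.* Let $\zeta=m^{-1/2}\sum(y-\mathbb Ey)x$, summed over the first labeled batch. It has mean zero because $L\ge2$. The empirical covariance is $\chi=\zeta/\sqrt m-(\bar y-\mathbb Ey)\bar x$. With (9) and $a>1$, this gives $\|\sqrt m\,b-\zeta\|=o(1)$ w.o.p.

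Consider the power sums of $\alpha=w\circ\zeta$. The sum $p_1=w\cdot\zeta$ is asymptotically normal, with variance between $(1-|\mathbb Ey|)^2$ and $4$. The sum $p_2=\sum_jw_j^2\zeta_j^2$ has mean $\varsigma^2:=\operatorname{Var}y\ge c_0$. For $j\ne k$,
$$\operatorname{Cov}(\zeta_j^2,\zeta_k^2)=2\Gamma_{jk}^2+O(1/m),\qquad\Gamma_{jk}=\mathbb E[(y-\mathbb Ey)^2x_jx_k].$$
Bessel's inequality gives $\sum_{j\ne k}\Gamma_{jk}^2=O(1)$, so $\operatorname{Var}p_2=O(\|w\|_\infty^2+1/m)$. Also $\|\alpha\|_\infty\prec d^{-\gamma}$ w.o.p. Lemma 1(b) and (c) now show that
$$(L-1)!\,e_{L-1}(\sqrt m\,w\circ b)-\varsigma^{L-1}\mathrm{He}_{L-1}(p_1/\varsigma)\to0\quad\text{in probability}.$$
A nonconstant polynomial of a nondegenerate normal variable has no atom at zero. Hence $|e_{L-1}(\sqrt m\,w\circ b)|\ge1/\log d$ with probability $1-o(1)$. Since $\|\sqrt m\,b\|\prec\sqrt d$, this proves (12) for $t=1$.

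*The middle layers.* Suppose (12) holds in an active cell of layer $t$. By (6), each active child has $\kappa\succ\mu_t^{L-1}$. By Lemma 4(a) and (11), the slope $b$ of that child satisfies
$$w\cdot b\succ\mu_t^{L-1},\qquad\|w\circ b\|\le\|b\|_\infty\prec d^{-c}\mu_t^{L-1}.$$
Lemma 1(c) then gives $|e_{L-1}(w\circ b)|\ge c|w\cdot b|^{L-1}$. If $t+1\le T-2$, then $\|b\|\prec\sqrt{d/m}$, and (12) follows for $t+1$.

If instead $t+1=T-1$, then $\mu_{T-1}\ge d^c$ gives
$$\|b-\kappa w\|\prec d^{-c}\mu_{T-2}^{L-1}+\sqrt{d/m}\prec d^{-c}|\kappa|.$$
So every active cell of layer $T-1$ has recovered the hidden direction:
$$\min_\pm\big\|\,b/\|b\|\mp w\,\big\|\le d^{-c}. \tag{13}$$

*The last layer.* Let $C$ be such a cell, of rank $l$ in the order of the $\bar y_C$. On $C$, the function $f_{T-1}$ is an increasing affine function of $v\cdot x$, where $v=b/\|b\|$. By (4) and (13), $v\cdot x$ is asymptotically standard normal given $C$. By Lemma 5(a), the distribution function of $f_{T-1}$ satisfies
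$$H(\beta)=q^{-(T-2)}\big(l-1+\Phi(\tilde\beta)\big)+o(1)$$
uniformly for $|\beta-\bar y_C|\le2\delta$, where $\tilde\beta$ is the value of $v\cdot x$ corresponding to $\beta$. Over this range, $\Phi(\tilde\beta)$ runs from $o(1)$ to $1-o(1)$.

Inequality (10) holds for any distribution. It shows that the thresholds $\beta_{(l-1)q+k}$ with $1\le k\le q-1$ lie in this range and have $\Phi(\tilde\beta)=k/q+o(1)$. So, up to measure $o(1)$, the cells of layer $T$ include
$$C\cap\{\pm z\in Q_k\},\qquad2\le k\le q-1 .$$

By the central limit theorem, each leaf of these cells has probability $q^{-(T-1)}/2+o(1)$. So w.o.p. none is empty. As in part (i), $f_T$ is then within $o(1)$ in $L^2$ of the mean of $\eta$ on the cell. Its mean squared error there is at most $U_1^2|Q_k|^2+o(1)$.

The normal density at $\Phi^{-1}(p)$ is at least an absolute constant times $\min\{p,1-p\}$. Hence $|Q_k|=O(1/\min\{k-1,q-k\})$, and these cells contribute $O(U_1^2/q)+o(1)$ in total. The rest of the cube has probability at most $((T-2)(L-1)+2)/q+o(1)$, and the squared error there is at most $4$. This proves (ii). ∎

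**Remark 1.** Any sample of size $M\ge d^{a}$ with $a>a_T$ suffices, and $L$ need not be known. Run Algorithm 1 on half of the sample for every power of two $m\le M/(4T)$. Keep the output with the least squared loss on the other half. One of these batch sizes satisfies Theorem 1(ii). By Hoeffding's inequality and a union bound over $O(\log M)$ candidates, the selected output has error at most $\varepsilon_q+o(1)$ with probability $1-o(1)$. Together with part (i), this identifies $a_T$ as the sample exponent of depth $T$.

**Remark 2.** Targets with a linear signal, meaning $W_1\ge c_0$, need only two layers. In that case (7) gives $\operatorname{Cov}(y,x)=u_1w+o(1)$ with $|u_1|\ge c$. The first layer therefore recovers $\pm w$ for every $a>1$, and the argument for the last layer applies.

## 4 Margin Distribution over Layers

For a predictor $F$, the population version of the margin ratio of [4] is given by
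$$\lambda(F)^2=\frac{\operatorname{Var}[yF(x)]}{\mathbb E[yF(x)]^2}=\frac{\|F\|_2^2}{\mathbb E[\eta F]^2}-1 .$$
By the Cauchy–Schwarz inequality, its minimum over all predictors is $\|\eta\|_2^{-2}-1$.

**Theorem 2.** In the setting of Theorem 1(ii), suppose that $\mathbb Ey=0$ and $\varepsilon_q<c_0$. For every $t<T$, we have $\lambda(f_t)\to\infty$ and $\Pr[yf_t(x)>0]\to1/2$ in probability. In contrast, with probability $1-o(1)$,
$$\lambda(f_T)^2\le\frac1{\|\eta\|_2^2-\varepsilon_q}-1 .$$

**Proof.** Let $t<T$ and put $R=\max_C|\bar y_C|$ over the cells of layer $t$. By Lemma 5(a), $f_t$ is within $o(R)$ of $\sum_C\bar y_C\mathbf 1_C$ in $L^2$. So $\|f_t\|_2\ge cR$, while (4) gives $\mathbb E[\eta f_t]=o(R)$. Hence $\lambda(f_t)\to\infty$.

Lemma 5(a) also shows that $f_t$ has constant sign on each cell outside a negligible set. By (4), its accuracy is $1/2+o(1)$.

Finally, the squared distance from $\eta$ to the line spanned by $f_T$ is at most $\varepsilon_q$. This says that $\mathbb E[\eta f_T]^2/\|f_T\|_2^2\ge\|\eta\|_2^2-\varepsilon_q$. ∎

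Preconc alone thus reaches an almost optimal margin ratio on these targets, without reweighting. The ratio does not, however, measure the quality of an intermediate representation. By (13), $f_{T-1}$ already encodes $w\cdot x$ on most of the cube, yet it classifies at chance level. A rule that stops adding layers when validation accuracy stalls can therefore stop too early.

## 5 Comparison with Shallow Ensembles

We now compare the cascade with ensembles that split only on raw coordinates. The bounds are elementary, and they hold for every training method. Part (a) is in the spirit of [8].

**Theorem 3.** Let $\eta$ satisfy the Assumption.

(a) Let $F$ be a convex combination of any number of trees, each with at most $N$ leaves and with values in $[-1,1]$. Then
$$\|F-\eta\|_2^2\ge\operatorname{Var}\eta-4U_1\|w\|_\infty\sqrt{\log_2N}.$$

(b) Fix $A>0$. Let $F$ be a sum of trees with at most $d^A$ leaves in total and with leaf values of magnitude at most $d^A$. Then $\|F-\eta\|_2^2\ge W_\ell-o(1)$ for every fixed $\ell>A/(2\gamma)$.

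**Proof.** (a) Consider one tree. Let $S$ be the set of coordinates it queries on $x$, and obtain $x'$ from $x$ by resampling those coordinates. Given the leaf, $x'$ is uniform on the cube. The covariance of the tree with $\eta$ is therefore at most
$$\mathbb E\big|\mathbb E[\eta\mid\text{leaf}]-\mathbb E\eta\big|\le U_1\,\mathbb E\big[|w_S\cdot x_S|+|w_S\cdot x_S'|\big].$$
Both inner products have second moment $\mathbb E\sum_{j\in S}w_j^2\le\|w\|_\infty^2\mathbb E|S|$. For the first, this is the orthogonality of martingale increments along the path. The entropy of the leaf equals $\mathbb E|S|$, so $\mathbb E|S|\le\log_2N$. Now average over the trees and use $\|F-\eta\|_2^2\ge\operatorname{Var}\eta-2\operatorname{Cov}(F,\eta)$.

(b) Deleting the leaves that fix more than $\log^2d$ coordinates changes $F$ negligibly in $L^2$. The remaining function has at most $d^A\log^{2\ell}d$ nonzero Fourier coefficients of degree $\ell$. Writing $\hat\eta(S)$ as an averaged iterated difference of $u$ gives $|\hat\eta(S)|\le U_\ell\prod_{j\in S}|w_j|\le U_\ell d^{-\gamma\ell}$ for $|S|=\ell$. Those coefficients therefore carry only $o(1)$ of $W_\ell$, and Parseval's identity gives the claim. ∎

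A tree whose leaves all contain training examples has at most as many leaves as there are examples. By (a), a random forest therefore needs $\exp(\Omega(d^{2\gamma}))$ examples to improve on the best constant by a fixed amount in squared loss. For $w\in\{\pm d^{-1/2}\}^d$ this is $\exp(\Omega(d))$. When $L=2$, the cascade needs only $d^{1+\epsilon}$ examples at depth $O(1/\epsilon)$, for any fixed $\epsilon\in(0,1)$.

For a fixed link, the same difference formula gives $W_\ell\to\mathbb E[u(G)\mathrm{He}_\ell(G)]^2/\ell!$. This limit is positive for infinitely many $\ell$, because a bounded nonconstant function is not a polynomial. So for every $A$ there is an accuracy that no ensemble in (b) attains, and the cascade attains it with $O(d)$ leaves.

## 6 Conclusion

In the model studied here, forest representation learning is a power iteration. Averaging the trees produces a linear feature in each cell, and preconc passes both the cell and the feature to the next layer. Conditioning on that feature amplifies its overlap with the hidden direction. The sample exponent falls strictly with each layer after the third, from $L$ toward $L-1$.

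The analysis is asymptotic in $d$, and its constants grow with $T$ and $q$. The lower bound in Theorem 1 concerns Algorithm 1, while Theorem 3 applies to every training method. Greedy splits, reuse of one sample across layers, and targets with several hidden directions remain open.
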